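# STABLE CONVERGENCE OF CONTINUOUS DESCENT METHODS UNDER A DOUBLING CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study descent vector fields, Lipschitz on bounded sets, for a continuous convex function $f$ which attains its minimum on an arbitrary Banach space. Aizicovici, Reich and Zaslavski found an open dense set of convergent fields when the minimum is sharp. We replace sharpness by a doubling condition. If $f$ is well-posed, bounded on bounded sets and doubling near its minimizer, then for each bounded set of initial points an open dense set of fields generates exponentially convergent trajectories. The doubling condition is automatic for well-posed real-analytic convex functions. For globally doubling functions and globally Lipschitz fields, we show that damping a field toward a minimizer makes $f$ decay exponentially for all descent fields in a ball around the damped field. The radius depends only on the doubling constant, the Lipschitz constant and the damping. Conversely, a class of functions closed under weighted maxima and linear substitutions admits such uniform radii only if it is uniformly doubling.

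*2020 Mathematics Subject Classification.* 34G20, 37L99, 46B70, 47J35, 54E52, 90C25.

*Key words and phrases.* Convex function; descent method; doubling condition; Lyapunov function; nonlinear interpolation.

## 1. Introduction and preliminaries

A continuous descent method for a convex function $f$ is an equation $x'=Vx$ along whose solutions $f$ does not increase. Such a method need not find the minimum. One therefore asks whether a typical method does, and whether it still does after a small perturbation. The first question was answered in terms of Baire category and porosity, for discrete and continuous methods, in [1, 2, 11, 12, 13]; see also [3] on stability. In a dense $G_\delta$ theorem, however, the admissible perturbation shrinks with the required accuracy. Aizicovici, Reich and Zaslavski [4] obtained an *open* dense set of convergent methods by assuming that the minimum is sharp. This excludes every function which is differentiable at its minimizer.

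The argument of [4] uses $f$ itself as a Lyapunov function. With the minimizer and the minimum at zero, it needs the bound $\|\xi\|\|x\|\le \mathrm{const}\cdot f(x)$ for subgradients $\xi$ at $x$, which already fails for $x_1^2+x_2^4$. Linearization is no substitute. The fields are only Lipschitz, and even an asymptotically stable equilibrium of a $C^1$ field on $\ell^2$ can have an unstable linearization [14].

In this paper we prove the open dense theorem, with an exponential rate, under a doubling condition in place of sharpness. No compactness or geometric property of the space is needed. We also show that doubling is exactly the condition under which the underlying stability estimate holds uniformly, in the sense of Theorem 1.8. The main new fact is that a difference of two *descent* fields which is small in the Lipschitz seminorm must also be small relative to the sublevel sets of $f$, however thin these are.

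Let $(X,\|\cdot\|)$ be a real Banach space and let $f:X\to\mathbb R$ be a continuous convex function which attains its minimum. After translations we may, and always do, assume that
$$f(0)=0=\min f. \tag{1.1}$$
We call such functions *admissible*. We use the following conditions.

- **A(i)** $f$ is well-posed: $f(x_n)\to0$ implies $\|x_n\|\to0$.
- **A(ii)** $f$ is bounded, or equivalently Lipschitz, on bounded sets.
- **A(iii)** $f$ is *locally doubling*: there is $D\ge2$ such that $f(2x)\le Df(x)$ and $f(-2x)\le Df(x)$ for all $x$ near $0$.
- **A(iv)** $f$ is *doubling with constant* $D\ge 2$: these two inequalities hold for all $x\in X$.

The hypotheses of [4] amount to A(i), A(ii) and sharpness, that is, $f(x)\ge\Delta\|x\|$ for some $\Delta>0$.

Let $B(r)$ be the closed ball of radius $r$ about $0$. We write $\operatorname{Lip}(V)$ and $\operatorname{Lip}(V,r)$ for the Lipschitz constants of a mapping $V$ on $X$ and on $B(r)$. For a continuous convex function $g$, put
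$$g^0(x,u)=\lim_{t\to0^+}[g(x+tu)-g(x)]/t.$$
This is sublinear in $u$, and $g^0(x,y-x)\le g(y)-g(x)$.

A mapping $V:X\to X$ is a *descent field* if $f^0(x,Vx)\le0$ for all $x$. Its *trajectories* are the $C^1$ solutions of $x'=Vx$ on $[0,\infty)$. As in [4], $\mathcal A_1$ denotes the set of descent fields which are Lipschitz on bounded sets. It carries the complete metrizable uniformity with base
$$\{(V_1,V_2):\ \operatorname{Lip}(V_1-V_2,n)\le\epsilon,\ \ \|V_1x-V_2x\|\le\epsilon\text{ on }B(n)\},\qquad n,\epsilon>0.$$
Following [2, 4], for a descent field $V$ and $\gamma>0$ we consider the damped field
$$V_\gamma x=Vx-\gamma x .$$
It is again a descent field, since
$$f^0(x,V_\gamma x)\le f^0(x,Vx)+\gamma f^0(x,-x)\le-\gamma f(x). \tag{1.2}$$

We first record some standard facts (cf. [4, Section 1]).

**Proposition 1.1.** (a) *If $g$ is continuous and convex and $x(\cdot)$ is a $C^1$ curve, then $g\circ x$ is locally Lipschitz, with right derivative $g^0(x(t),x'(t))$. In particular, $f$ is nonincreasing along the trajectories of a descent field.*

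(b) *Assume* A(i). *Then $\delta_r:=\inf\{f(x):\|x\|=r\}>0$ for each $r>0$, and*
$$f(x)\ge\delta_r\|x\|/r\quad\text{if }\|x\|\ge r. \tag{1.3}$$
*Each $V\in\mathcal A_1$ has a unique trajectory from each initial point, and $V0=0$.*

*Proof.* Part (a) holds because $g$ is locally Lipschitz. In (b), $\delta_r>0$ by A(i), and (1.3) follows by convexity. Thus the sublevel sets are bounded, so local solutions stay bounded and extend to $[0,\infty)$. The trajectory from $0$ stays in $\{f=0\}=\{0\}$, whence $V0=0$. □

The next proposition shows that the doubling conditions are widely satisfied. A *polynomial* is a finite sum of continuous homogeneous polynomials. A function is *real-analytic near $0$* if, on some ball about $0$, it is the sum of a series of continuous $j$-homogeneous polynomials $P_j$ with $\sum_j\|P_j\|\rho^j<\infty$ for some $\rho>0$.

**Proposition 1.2.** *Let $f$ be admissible.*

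(a) *If $f$ is a polynomial, then* A(iv) *holds with a constant depending only on its degree.*

(b) *Suppose that for some $p\ge1$, some $\Delta,\beta>0$ and some polynomial $P$,*
$$f(x)\ge\Delta\|x\|^p,\qquad |f(x)-P(x)|\le \beta\|x\|^p\qquad\text{for all }x\text{ near }0.$$
*Then* A(i) *and* A(iii) *hold.*

(c) *If* A(i) *holds and $f$ is real-analytic near $0$, then* A(iii) *holds.*

*Proof.* We compare $f$ with polynomials on lines, as is customary for convex functions of finite type (cf. [6]). By the equivalence of norms in finite dimensions, there is $c_k\ge1$ such that every real polynomial $Q$ of degree at most $k$ in one variable satisfies
$$|Q(t)|\le c_k|t|^k\max_{[0,1]}|Q|,\qquad |t|\ge1. \tag{1.4}$$
Since $0\le f(tx)\le f(x)$ for $t\in[0,1]$, part (a) follows by taking $Q(t)=f(tx)$.

In (b), A(i) follows from the lower bound and convexity. Let $P$ have degree at most $k$. For small $x$ and $t\in[0,1]$ we have $|P(tx)|\le(1+\beta/\Delta)f(x)$. By (1.4),
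$$f(\pm2x)\le\big[2^kc_k(1+\beta/\Delta)+2^p\beta/\Delta\big]f(x).$$

In (c), there are $r,a>0$ such that $f=\sum_jP_j$ and $|P_j|\le a2^{-j}$ on $B(r)$. Put $\delta=\delta_r/2$, choose $k\ge1$ with $a2^{-k}\le\delta$, and let $P=\sum_{j\le k}P_j$. If $\|u\|=r$, then
$$|f(tu)-P(tu)|\le\delta t^{k+1},\qquad t\in[0,1]. \tag{1.5}$$
In particular, $P(u)\ge\delta$. For $s\in(0,1]$, apply (1.4) to $Q(t)=P(tsu)$ at $t=1/s$. This gives
$$\delta\le c_ks^{-k}\big(f(su)+\delta s^{k+1}\big).$$
Hence $f(su)\ge\delta s^k/(2c_k)$ whenever $s\le1/(2c_k)$. In view of (1.5), part (b) applies with $p=k$. □

**Example 1.3.** Let $1<p<\infty$, let $\Omega\subset\mathbb R^n$ be bounded and open, and let $h$ be a continuous linear functional on $W_0^{1,p}(\Omega)$. Let $\bar u$ minimize $J(u)=\int_\Omega|\nabla u|^p-h(u)$. The elementary equivalence
$$|a+b|^p-|a|^p-p|a|^{p-2}a\cdot b\asymp(|a|+|b|)^{p-2}|b|^2$$
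shows that $f(v)=J(\bar u+v)-J(\bar u)$ satisfies A(iv), with $D$ depending only on $p$. Condition A(ii) is clear, and A(i) follows from the uniform convexity of the space.

We now state our main results.

**Theorem 1.4.** *Let $f$ be admissible and satisfy* A(i), A(ii) *and* A(iii), *and let $M_0>0$. Then there is an open dense set $\mathcal F\subset\mathcal A_1$ with the following property. For each $U\in\mathcal F$ there are a neighborhood $\mathcal U$ of $U$ and constants $C_0,c>0$ such that*
$$\|x(t)\|\le C_0e^{-ct},\qquad t\ge0,$$
*for every $W\in\mathcal U$ and every trajectory of $W$ with $\|x(0)\|\le M_0$. All these trajectories have finite length.*

Proposition 1.2 and Taylor's formula give the following consequence.

**Corollary 1.5.** *Let $f$ be admissible and satisfy* A(ii). *The conclusion of Theorem 1.4 holds in each of the following cases:*

(a) *$f$ is well-posed and real-analytic near $0$;*

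(b) *for some integer $p\ge1$ and some $\Delta>0$, the function $f$ is of class $C^{p-1,1}$ near $0$ and satisfies $f(x)\ge\Delta\|x\|^p$ there.*

The case $p=1$ of (b) contains [4, Theorem 1.6].

Theorem 1.4 is deduced from a quantitative result which needs neither well-posedness nor uniqueness of the minimizer. For $s\ge0$, put
$$\Lambda(s)=\sup\{f(u)/\|u\|:\ u\ne0,\ f(u)\le s\},$$
with $\sup\emptyset=0$. This function is nondecreasing. It is finite: if $f\le1$ on $B(\rho)$, then $\Lambda(s)\le\max\{1,s\}/\rho$ by convexity.

**Theorem 1.6.** *For each $D\ge2$ there is $C(D)>0$ with the following property. Let $f$ be an admissible function on a Banach space, doubling with constant $D$. Let $0<\gamma\le L$, and let $V$ and $W$ be descent fields such that*
$$\operatorname{Lip}(V)\le L,\qquad \operatorname{Lip}(W-V_\gamma)\le L\exp\big(-C(D)L^2/\gamma^2\big). \tag{1.6}$$
*Then every trajectory of $W$ satisfies*
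$$f(x(t))\le D\,\Lambda\big(f(x(0))\big)\,\|x(0)\|\,e^{-\gamma t/2},\qquad t\ge0. \tag{1.7}$$

This says something new even when $f$ is an equivalent norm. The radius in [4, Lemma 2.5] is proportional to the ratio of the sharpness constant to the Lipschitz constant of $f$. The radius in (1.6) is independent of this ratio, and of the space.

**Corollary 1.7.** *Let $f$ be admissible and satisfy* A(iv). *Give the set of globally Lipschitz descent fields the metric $\|V0-W0\|+\operatorname{Lip}(V-W)$. Then it contains an open dense set of fields along all of whose trajectories $f$ tends to zero exponentially.*

Indeed, each $V_\gamma$ is the center of a ball of such fields, and $V_\gamma\to V$ as $\gamma\to0^+$. The corollary applies to every convex polynomial which attains its minimum. An example is a solvable least squares problem for a bounded operator between Hilbert spaces, however ill-posed.

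Our last result is a converse. Let $\mathcal C$ be a class of admissible functions, each defined on its own Banach space. We call $\mathcal C$ *closed* if it contains
$$x\mapsto\max_{0\le n\le N}w_nf_n(T_nx)$$
whenever $f_n\in\mathcal C$, $w_n>0$, and the $T_n$ are bounded linear operators from a Banach space into the domains of the $f_n$. For example, the functions which are doubling with a given constant form a closed class.

We say that $\eta>0$ is a *$\gamma$-radius* for $\mathcal C$ if the following holds: whenever $V$ and $W$ are descent fields for some $f\in\mathcal C$, with $\operatorname{Lip}(V)\le1$ and $\operatorname{Lip}(W-V_\gamma)\le\eta$, we have $f(x(t))\to0$ along every trajectory of $W$.

**Theorem 1.8.** *For a closed class $\mathcal C$, the following are equivalent:*

(i) *the functions in $\mathcal C$ are doubling with a common constant;*

(ii) *$\mathcal C$ has a $\gamma$-radius for every $\gamma\in(0,1]$;*

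(iii) *$\mathcal C$ has a $\gamma$-radius for some $\gamma\in(0,1/9]$.*

*Moreover, if $0<\gamma\le1/36$, then every $\gamma$-radius for the class of all norms on finite-dimensional Euclidean spaces is smaller than $\gamma^{1/(60\gamma)}$.*

Thus an exponentially small radius in (1.6) is unavoidable, although we do not determine its exact order. Theorem 1.8 concerns uniform radii about the fields $V_\gamma$. It does not assert that doubling is necessary for the conclusion of Theorem 1.4 for an individual function.

Section 2 contains the construction of a Lyapunov function and the key estimates. Theorems 1.6, 1.4 and 1.8 are proved in Sections 3, 4 and 5, respectively.

## 2. Auxiliary results

Throughout this section $f$ is admissible and doubling with constant $D$. Put $K_\lambda=\{x:f(x)\le\lambda\}$, and write $d(x,S)$ for the distance from $x$ to $S$. Convexity and A(iv) give
$$sK_\lambda\subset K_{s\lambda}\quad(0<s\le1),\qquad \pm2K_\lambda\subset K_{D\lambda}. \tag{2.1}$$
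For each integer $m\ge1$, define
$$N_m(x)=\sup_{\lambda>0}\lambda^m\,d(x,K_\lambda). \tag{2.2}$$

When $f$ is a norm, $N_m^{1/(m+1)}$ is equivalent to a real interpolation norm between $f$ and $\|\cdot\|$; see [5, Chapter 7]. The proofs of Lemmas 2.1(d) and 2.4 use the method of nonlinear interpolation of Peetre [10] and Tartar [15] (see also [7]). That method does not apply directly to a descent field $A$, because descent gives no bound for $f(Ax)$ in terms of $f(x)$. Lemmas 2.2 and 2.3 overcome this difficulty. The latter is a nonlinear, one-sided relative of the theorem of Krein [8] and Lax [9], by which a bounded operator that is symmetric for a continuous inner product is also bounded in the norm of that inner product. None of these results is needed below.

**Lemma 2.1.** *Let $m\ge1$ and $x\in X$.*

(a) *$N_m$ is convex and continuous, and $0\le N_m(x)\le f(x)^m\|x\|$.*

(b) *$N_m(sx)\le s^{m+1}N_m(x)$ for $0<s\le1$, and $N_m(\pm2x)\le2D^mN_m(x)$.*

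(c) *$f(x)^{m+1}\le D^{m+1}\Lambda(f(x))N_m(x)$.*

(d) *$N_m^0(x,-x)\le-(m+1)N_m(x)$. If $V$ is a descent field with $\operatorname{Lip}(V)\le L$, then $N_m^0(x,Vx)\le LN_m(x)$.*

*Proof.* (a) The distance $d(x,K_\lambda)$ is convex in $x$, is at most $\|x\|$, and vanishes when $\lambda\ge f(x)$. This gives convexity and the bound. A locally bounded convex function is continuous.

(b) By (2.1), $d(sx,K_{s\lambda})\le s\,d(x,K_\lambda)$ and $d(\pm2x,K_{D\lambda})\le2d(x,K_\lambda)$. Multiply by $(s\lambda)^m$ and $(D\lambda)^m$, respectively, and take suprema.

(c) We may assume that $\lambda:=f(x)/D>0$. If $y\in K_\lambda$, then
$$D\lambda=f(x)\le\tfrac12f(2y)+\tfrac12f(2(x-y))\le\tfrac D2\big(\lambda+f(x-y)\big),$$
so $f(x-y)\ge\lambda$. Hence $f(s(x-y))=\lambda$ for some $s\in(0,1]$, and therefore $\lambda\le\Lambda(f(x))\|x-y\|$. It follows that $\lambda^{m+1}\le\Lambda(f(x))N_m(x)$.

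(d) The first inequality follows from (b) as $s\to1^-$. The time-$t$ map $S_t$ of $V$ has Lipschitz constant at most $e^{Lt}$ and maps each $K_\lambda$ into itself. Thus $d(S_tx,K_\lambda)\le e^{Lt}d(x,K_\lambda)$, and so $N_m(S_tx)\le e^{Lt}N_m(x)$. Now take right derivatives at $t=0$, using Proposition 1.1(a). □

The next lemma says that any approximation of $Ay$ by a point of a large dilate of a sublevel set can be greatly improved by dilating a fixed amount further.

**Lemma 2.2.** *Let $A$ be a descent field with $\operatorname{Lip}(A)\le1$. Let $\lambda>0$, $y\in K_\lambda$ and $K=K_{D\lambda}$. Then*
$$d(Ay,\,2D\mu K)\le\mu^{-1}d(Ay,\,\mu K)\qquad\text{for all }\mu\ge1.$$

*Proof.* By (2.1), $\pm2y\in K$ and $-(2/D)K\subset K$. Let $k\in\mu K$, and put $h=1/(D\mu)\le1/2$. Then $-2hk\in K$, so by convexity
$$w:=y-hk\in K.$$
By Banach's fixed point theorem there is $z\in X$ with $z=w+hAz$. Since $A$ is a descent field,
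$$f(w)\ge f(z)+f^0(z,-hAz)\ge f(z)-hf^0(z,Az)\ge f(z).$$
Hence $z\in K$. The equation for $z$ can be written as
$$z-y=h(Az-k). \tag{2.3}$$
Since $K$ is convex, $0\in K$, $-y\in\frac12K$ and $D\ge2$, we obtain
$$Az=k+D\mu(z-y)\in\big(1+D+\tfrac D2\big)\mu K\subset2D\mu K.$$
On the other hand, by (2.3),
$$\|Az-Ay\|\le\|z-y\|\le h\|Az-Ay\|+h\|Ay-k\|.$$
Therefore $\|Az-Ay\|\le2h\|Ay-k\|\le\mu^{-1}\|Ay-k\|$. It remains to take the infimum over $k\in\mu K$. □

**Lemma 2.3.** *There is $\Gamma\ge1$, depending only on $D$, such that every descent field $A$ with $\operatorname{Lip}(A)\le1$ satisfies*
$$N_m(Ax)\le\Gamma^{m^2}N_m(x),\qquad x\in X,\ m\ge1.$$

*Proof.* The function $N_m$ does not involve $D$, so we may enlarge $D$ and assume that $D=2^q$ with an integer $q\ge1$. Put
$$b=2D,\qquad n=4qm+1,\qquad R=b^{qn+1},\qquad \epsilon=b^{-n(n-1)/2}.$$
Then
$$\epsilon R^m=b^{-m(qn-1)}\le\tfrac12,\qquad R^m\le b^{6q^2m^2}. \tag{2.4}$$

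Let $\lambda>0$, $y\in K_\lambda$ and $K=K_{D\lambda}$. Applying Lemma 2.2 with $\mu=1,b,\dots,b^{n-1}$, we get
$$d(Ay,b^nK)\le\epsilon\, d(Ay,K)\le\epsilon\, d(Ay,K_\lambda).$$
Since $b^n=2^{(q+1)n}$ and $D^{(q+1)n+1}=Db^{qn}\le R$, (2.1) gives $b^nK\subset K_{R\lambda}$. Consequently, for every $x\in X$,
$$d(Ax,K_{R\lambda})\le\|x-y\|+\epsilon\big(\|x-y\|+d(Ax,K_\lambda)\big).$$
Taking the infimum over $y\in K_\lambda$, we find
$$d(Ax,K_{R\lambda})\le2d(x,K_\lambda)+\epsilon\, d(Ax,K_\lambda).$$
Multiply by $(R\lambda)^m$ and take the supremum over $\lambda$. By (2.4),
$$N_m(Ax)\le2R^mN_m(x)+\tfrac12N_m(Ax).$$
The number $N_m(Ax)$ is finite by Lemma 2.1(a). Hence $N_m(Ax)\le4R^mN_m(x)$, and we may take $\Gamma=4b^{6q^2}$. □

**Lemma 2.4.** *Put $\Gamma_1=5D^2\Gamma^4$. Let $A_1$ and $A_2$ be descent fields with Lipschitz constants at most $1$, let $E=A_1-A_2$, and suppose that $\operatorname{Lip}(E)\le\eta$, where $\eta>0$. Then*
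$$N_m(Ex)\le\Gamma_1^{m^2}\sqrt\eta\;N_m(x),\qquad x\in X,\ m\ge1.$$

*Proof.* Put $H=2D^{2m}\Gamma^{4m^2}$. By convexity, Lemma 2.1(b) and Lemma 2.3, for every $y\in X$,
$$N_{2m}(Ey)\le\tfrac12N_{2m}(2A_1y)+\tfrac12N_{2m}(-2A_2y)\le HN_{2m}(y). \tag{2.5}$$

Fix $a>N_m(x)$ and $\mu>0$. Define $\lambda>0$ by $\lambda^m=\sqrt\eta\,\mu^m$, and choose $y\in K_\lambda$ with $\|x-y\|\le a\lambda^{-m}$. If $\nu\ge\lambda$, then $d(y,K_\nu)=0$. If $0<\nu<\lambda$, then
$$d(y,K_\nu)\le a\lambda^{-m}+d(x,K_\nu)\le2a\nu^{-m}.$$
Thus $N_{2m}(y)\le2a\lambda^m$. By (2.5),
$$\begin{aligned}\mu^md(Ex,K_\mu)&\le\mu^m\|Ex-Ey\|+\mu^{-m}N_{2m}(Ey)\\&\le\eta a\mu^m\lambda^{-m}+2Ha\lambda^m\mu^{-m}=(1+2H)\sqrt\eta\,a.\end{aligned}$$
Take the supremum over $\mu$, let $a$ decrease to $N_m(x)$, and note that $1+2H\le\Gamma_1^{m^2}$. □

## 3. Completion of the proof of Theorem 1.6

Put
$$C(D)=50\log(2D\Gamma_1),\qquad \eta=\exp\big(-C(D)L^2/\gamma^2\big),\qquad m=\lceil4L/\gamma\rceil .$$
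Then $4\le m\le5L/\gamma$, and hence
$$(2D\Gamma_1)^{m^2}\sqrt\eta\le1. \tag{3.1}$$
By (1.6), $W/(4L)$ and $V_\gamma/(4L)$ are descent fields with Lipschitz constants at most $1$. Their difference $E=(W-V_\gamma)/(4L)$ satisfies $\operatorname{Lip}(E)\le\eta$.

Fix $x\in X$ and set
$$w=\frac4\gamma(Wx-V_\gamma x)=\frac{16L}{\gamma}Ex.$$
We have $16L/\gamma\le4m\le2^m$. By Lemma 2.1(b), Lemma 2.4 and (3.1),
$$N_m(w)\le N_m(2^mEx)\le(2D^m)^m\,\Gamma_1^{m^2}\sqrt\eta\,N_m(x)\le N_m(x).$$
Since $N_m$ is convex, this implies $N_m^0(x,w-x)\le0$. Now
$$Wx=Vx+\tfrac{3\gamma}4(-x)+\tfrac\gamma4(w-x).$$
By sublinearity, Lemma 2.1(d) and the inequality $L\le\gamma(m+1)/4$,
$$N_m^0(x,Wx)\le\Big(L-\tfrac{3\gamma}{4}(m+1)\Big)N_m(x)\le-\tfrac\gamma2(m+1)N_m(x). \tag{3.2}$$

Let $x(\cdot)$ be a trajectory of $W$, and put $\Lambda_0=\Lambda(f(x(0)))$. Then $f(x(0))\le\Lambda_0\|x(0)\|$. By (3.2), Proposition 1.1(a) and Lemma 2.1(a),
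$$N_m(x(t))\le e^{-\gamma(m+1)t/2}N_m(x(0))\le e^{-\gamma(m+1)t/2}\Lambda_0^m\|x(0)\|^{m+1}.$$
Since $f(x(t))\le f(x(0))$, Lemma 2.1(c) gives $f(x(t))^{m+1}\le D^{m+1}\Lambda_0N_m(x(t))$. Together these two estimates yield (1.7). □

## 4. Completion of the proof of Theorem 1.4

We first replace $f$ by a globally doubling function. Let $\ell>0$ be a Lipschitz constant for $f$ on $B(1)$, and define
$$g(x)=\inf\{f(y)+\ell\|x-y\|:y\in X\}.$$
The function $g$ is admissible and $\ell$-Lipschitz. If $\|x\|<1$, then $y=x$ is a local, hence global, minimizer of the convex function under the infimum. Thus $g=f$ on the open unit ball.

Choose $r\in(0,1/3)$ so that the inequalities in A(iii) hold on $B(r)$. They then hold for $g$ on $B(r)$. If $\|x\|\ge r$, then $g(x)\ge\delta_r\|x\|/r$ by convexity, while $g(\pm2x)\le2\ell\|x\|$. Hence $g$ is doubling with constant $D_1=\max\{D,2\ell r/\delta_r\}$.

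Let $0<\|x\|\le r$, and let $j\ge0$ be the least integer with $2^j\|x\|\ge r$. Then $\delta_r\le g(2^jx)\le D_1^jf(x)$ and $2^j\le2r/\|x\|$. With $p=\log_2D_1$, this gives
$$f(x)\ge\delta_r\big(\|x\|/(2r)\big)^p,\qquad x\in B(r). \tag{4.1}$$

Put $\lambda_0=\delta_r/2$ and $M_1=\sup\{f(x):x\in B(M_0)\}$. By (1.3), $\{f\le\lambda_0\}\subset B(r)$, and $\{f\le M_1\}\subset B(M)$ for some $M\ge1$. Let $\ell_1>0$ be a Lipschitz constant for $f$ on $B(M+1)$.

Given $V\in\mathcal A_1$ and $\gamma\in(0,1)$, put $L=1+3\operatorname{Lip}(V,1)$. Choose an open neighborhood $\mathcal U(V,\gamma)$ of $V_\gamma$ in $\mathcal A_1$ all of whose elements $W$ satisfy
$$\operatorname{Lip}(W-V_\gamma,1)\le\tfrac L3\exp\big(-C(D_1)L^2/\gamma^2\big), \tag{4.2}$$
$$\|Wx-V_\gamma x\|\le\gamma\lambda_0/(2\ell_1),\qquad x\in B(M). \tag{4.3}$$
As in [4], let $\mathcal F$ be the union of all the sets $\mathcal U(V,\gamma)$. It is open, and it is dense because $V_\gamma\to V$ as $\gamma\to0^+$. It suffices to prove the required estimate uniformly on each $\mathcal U(V,\gamma)$.

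Let $W\in\mathcal U(V,\gamma)$, and let $x(\cdot)$ be a trajectory of $W$ with $\|x(0)\|\le M_0$. It stays in $B(M)$. By (1.2) and (4.3), as long as $f(x(t))\ge\lambda_0$ we have
$$f^0(x(t),Wx(t))\le-\gamma f(x(t))+\gamma\lambda_0/2\le-\gamma\lambda_0/2.$$
Therefore $f(x(t))\le\lambda_0$, and so $x(t)\in B(r)$, for all $t\ge T:=2M_1/(\gamma\lambda_0)$.

We now localize the fields. Put $\chi(x)=\min\{1,(2-\|x\|/r)^+\}$, where $s^+=\max\{s,0\}$. This function is $(1/r)$-Lipschitz, equals $1$ on $B(r)$ and vanishes outside $B(2r)$. Hence every mapping $Z$ with $Z0=0$ satisfies
$$\operatorname{Lip}(\chi Z)\le3\operatorname{Lip}(Z,2r). \tag{4.4}$$
Define
$$\widetilde Vx=\chi(x)Vx,\qquad \widetilde Wx=\chi(x)Wx-(1-\chi(x))\gamma x.$$
Since $g=f$ in a neighborhood of $B(2r)$, both are descent fields for $g$. Moreover,
$$\widetilde W-\widetilde V_\gamma=\chi\,(W-V_\gamma).$$
By Proposition 1.1(b), $V0=W0=0$. Thus (4.2) and (4.4) show that Theorem 1.6 applies to $g$, $\widetilde V$ and $\widetilde W$.

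The curve $t\mapsto x(T+t)$ lies in $B(r)$, so it is a trajectory of $\widetilde W$. The function $\Lambda$ associated with $g$ is bounded by $\ell$. Hence
$$f(x(t))=g(x(t))\le D_1\ell r\,e^{-\gamma(t-T)/2},\qquad t\ge T.$$
Combining this with (4.1), and using $\|x(t)\|\le M$ on $[0,T]$, we obtain
$$\|x(t)\|\le C_0e^{-\gamma t/(2p)},\qquad t\ge0,$$
where $C_0$ depends neither on $W\in\mathcal U(V,\gamma)$ nor on the trajectory. Finally, $\|x'(t)\|\le\operatorname{Lip}(W,M)\|x(t)\|$, so the trajectory has finite length. □

## 5. Proof of Theorem 1.8

We construct a descent field which is very close to a damped field and has a spurious equilibrium. In it, a tiny input to one coordinate sustains a chain of coordinates of geometrically increasing size.

**Lemma 5.1.** *Let $0<\gamma\le1/9$, $\sigma=3\gamma$ and $N\ge1$. Let $\varphi_0,\dots,\varphi_N$ be admissible functions on $\mathbb R$ such that*
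$$\varphi_n(1+\sigma)<\varphi_{n-1}(1-\sigma),\qquad 1\le n\le N, \tag{5.1}$$
$$\varphi_0(-\sigma)<\varphi_N(1-\sigma). \tag{5.2}$$
*Give $\mathbb R^{N+1}$ the Euclidean norm $\|u\|=(\sum_{n=0}^N4^nu_n^2)^{1/2}$, and put $f(u)=\max_n\varphi_n(u_n)$. Then there are descent fields $V$ and $W$ for $f$, vanishing at $0$, such that*
$$\operatorname{Lip}(V)\le1,\qquad \operatorname{Lip}(W-V_\gamma)\le2^{-N},$$
*and $W$ vanishes at a point where $f$ is positive.*

*Proof.* Let $\tau(s)=(\sigma-|s-1|)^+$. Define mappings $U$, $E$ and $Z$ by
$$U_0(u)=-\min\big\{(\tau(u_N)-\sigma u_0^+)^+,\ (\sigma+u_0)^+\big\},$$
$$U_n(u)=\min\{\tau(u_{n-1}),\tau(u_n)\},\qquad1\le n\le N,$$
$$E(u)=(\tau(u_N),0,\dots,0),\qquad Z(u)=U(u)-\sigma u+E(u).$$
All three vanish at $0$, and $\operatorname{Lip}(E)\le2^{-N}$. If $u$ is changed by a vector $v$, then $U_0$ changes by at most $|v_0|+|v_N|$, and $U_n$, $n\ge1$, changes by at most $\max\{|v_{n-1}|,|v_n|\}$. Hence $\operatorname{Lip}(U)^2\le2+5<9$.

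If $u_0\ge0$, the minimum defining $U_0$ is attained by its first entry, and so
$$Z_0(u)=-(\sigma u_0-\tau(u_N))^+. \tag{5.3}$$
If $u_0<0$, then $U_0(u)\ge-\tau(u_N)$, and so $Z_0(u)\ge-\sigma u_0>0$. Thus $Z_0(u)$ is always a nonpositive multiple of $u_0$.

Call $n$ *active* at $u$ if $\varphi_n(u_n)=f(u)$. The derivative $f^0(u,v)$ is the maximum of $\varphi_n^0(u_n,v_n)$ over the active indices. Also, $\varphi_n^0(u_n,v_n)\le0$ if $v_n$ is a nonpositive multiple of $u_n$. Recall that each $\varphi_n$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$.

If $n\ge1$ and $U_n(u)\ne0$, then $u_{n-1},u_n\in(1-\sigma,1+\sigma)$, and $n$ is not active by (5.1). If $U_0(u)\ne0$ and $u_0\le0$, then $u_0>-\sigma$ and $u_N>1-\sigma$, and $0$ is not active by (5.2). Since $U_0\le0$, it follows that for every active $n$ both $U_n(u)$ and $Z_n(u)$ are nonpositive multiples of $u_n$. Therefore $U$ and $Z$ are descent fields.

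At $u^*=(1,\dots,1)$ we have $U_n(u^*)=\sigma$ for $n\ge1$. Together with (5.3), this gives $Z(u^*)=0$. By (5.2), $f(u^*)\ge\varphi_N(1-\sigma)>0$. The fields $V=U/3$ and $W=Z/3$ have all the required properties, since $W-V_\gamma=E/3$. □

*Proof of Theorem 1.8.* Theorem 1.6 with $L=1$ shows that (i) implies (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. Then for every $R\ge2$ there are $g\in\mathcal C$ and a point $x$ with
$$g(-2x)>Rg(x). \tag{5.4}$$
Indeed, otherwise we would also have $g(2x)\le Rg(-x)\le Rg(-2x)\le R^2g(x)$ for all $g$ and $x$, and (i) would hold with the constant $R^2$.

Let $\gamma\in(0,1/9]$ and $\sigma=3\gamma$. Fix $h\in\mathcal C$ and $v$ with $h((1-\sigma)v)>0$, and put
$$\psi(s)=h(sv)/h((1-\sigma)v).$$
Choose $\vartheta\in(0,1/2]$ with $\vartheta\psi(1+\sigma)<1$. Given $N\ge1$, take $g$ and $x$ as in (5.4) with $R=\vartheta^{-N}$, and define
$$\varphi_0(s)=\frac{g\big(-2sx/(1-\sigma)\big)}{g(-2x)},\qquad \varphi_n=\vartheta^n\psi\quad(1\le n\le N).$$
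Then $\varphi_n(1-\sigma)=\vartheta^n$ for $0\le n\le N$, so (5.1) holds. Since $2\sigma/(1-\sigma)\le1$,
$$\varphi_0(-\sigma)\le g(x)/g(-2x)<\vartheta^N,$$
which is (5.2). The function $f$ of Lemma 5.1 belongs to $\mathcal C$, because $\mathcal C$ is closed. The field $W$ of that lemma has a constant trajectory on which $f>0$. Every $\gamma$-radius for $\mathcal C$ is therefore smaller than $2^{-N}$. As $N$ is arbitrary, there is none, and (iii) fails.

For the last assertion, let $\gamma\le1/36$, $\sigma=3\gamma$ and
$$\varphi_n(s)=e^{-3\sigma n}|s|\quad(0\le n\le N),\qquad N=\Big\lfloor\frac{1}{9\gamma}\log\frac1{6\gamma}\Big\rfloor .$$
Then $N\ge1$ and $f$ is a norm. Condition (5.1) holds because
$$\log\frac{1+\sigma}{1-\sigma}<\frac{2\sigma}{1-\sigma}\le3\sigma.$$
Condition (5.2) holds because $e^{-3\sigma N}\ge2\sigma>\sigma/(1-\sigma)$. Finally, $1/(6\gamma)\ge\gamma^{-1/2}$, so $N\ge(36\gamma)^{-1}\log(1/\gamma)$ and $2^{-N}\le\gamma^{1/(60\gamma)}$. Lemma 5.1 now gives the assertion. □

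**Remark 5.2.** It is essential in Theorem 1.6 that $W$ be a descent field. Take $\varphi_n(s)=e^{-3\sigma n}|s|$ with $N$ arbitrarily large, and replace $U_0$ by $0$ in the proof of Lemma 5.1. Then (5.2) is not needed, $f$ is doubling with $D=2$, and $V=U/3$ is a descent field with $\operatorname{Lip}(V)\le1$. Yet $V_\gamma+E/3$ vanishes at $u^*$, although $\operatorname{Lip}(E)\le2^{-N}$. Thus no uniform radius exists for unrestricted perturbations.
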